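\documentclass[envcountsame,envcountsect]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\fdl}{\textsf{4DL}}
\newcommand{\pdl}{\textsf{PDL}}
\newcommand{\ctl}{\textsf{CTL}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mN}{\mathsf{N}}
\newcommand{\mT}{\mathsf{T}}
\newcommand{\aut}{\mathbb{A}}
\newcommand{\val}{\mathrm{V}}
\newcommand{\vt}{\mathrm{t}}
\newcommand{\vf}{\mathrm{f}}
\newcommand{\vb}{\mathrm{b}}
\newcommand{\vn}{\mathrm{n}}
\newcommand{\mo}{\models_{\circ}}
\newcommand{\mres}{\models_{\mathrm{res}}}
\newcommand{\mimp}{\models_{\mathrm{imp}}}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\esc}{\mathit{esc}}
\newcommand{\wf}{\mathit{wf}}
\newcommand{\err}{\mathit{err}}
\newcommand{\here}{\mathit{at}}
\newcommand{\off}{\mathit{off}}
\newcommand{\PSp}{\textsc{PSpace}}
\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\TExp}{\textsc{2ExpTime}}

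\begin{document}

\title{\fdl\ and certainty: deciding when four-valued evaluation is exact on finite models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A transition system assembled from several sources may have local properties and transitions on which the evidence is missing or conflicting. The four-valued Dynamic Logic \fdl\ evaluates formulas on such a system directly, without settling any of these facts.

Alternatively, one can settle them in every possible way and compare the outcomes. This gives a second-order notion of certainty, and the question is for which formulas the direct evaluation delivers it.

We prove that deciding whether a formula of \fdl\ is exact on all finite models is \Exp-complete. Deciding whether the certain truth of a nominal-free formula, on finite consistent models, is expressible in the three-valued $\mu$-calculus is \TExp-complete. The latter amounts to deciding whether a branching-time specification ever needs memory on a finite system. Finally, semantic self-minimization over partial Kripke structures is \PSp-complete for Modal Logic and \TExp-complete for \pdl, \ctl\ and the $\mu$-calculus, which closes two gaps left by Antonik and Huth.
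\end{abstract}

\section{Introduction}

When a map is drawn from several testimonies, some roads and some properties of locations are reported by nobody, and others are both asserted and denied. Belnap proposed to record such facts with two further truth values, \emph{neither} and \emph{both}, and to compute with four values as one does with two \cite{belnap}. The logic \fdl\ of Costa \cite{costa} carries this out for Propositional Dynamic Logic (\pdl). Its transitions are four-valued too, and nominals give access to each of them: the value of $@_i\langle a\rangle j$ is that of the $a$-transition between the states named $i$ and $j$.

There is another way to reason with such a map. The territory it describes is classical, so one may settle the doubtful facts in every possible way and accept what always comes out true, as with supervaluations \cite{fraassen}. The two methods can disagree. Suppose that a road runs through three towns, the first inside some region and the last outside it, and that nothing is known about the second. The road certainly crosses the border, yet ``some step of the road leaves the region'' evaluates to \emph{neither}. Evaluation takes polynomial time, whereas certainty can express that a graph is not three-colourable. Whoever relies on a four-valued Dynamic Logic therefore needs to know when the first method delivers the second.

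In the propositional case this is the problem of hazards in circuits. Every Boolean function has a hazard-free circuit, and detecting a hazard is NP-complete \cite{hazard}. For transition systems, earlier work compares evaluation with the \emph{thorough} semantics of Bruns and Godefroid \cite{bg}, in which a state may be split into copies that are settled differently \cite{gh,gc,ah}. Splitting suits the abstract states of a program, but not the named locations of a map. Once it is forbidden, one quantifies over sets of states and transitions of an arbitrary graph, and such quantifiers tend to make satisfiability undecidable \cite{lm}.

Section 2 shows that the comparison is decidable nonetheless. Call a formula \emph{exact} if the two methods agree on all finite models. Exactness is \Exp-complete, like validity in \pdl. The reason is that doubtful facts can be settled one at a time, and that two nominals suffice to describe one such step. Inductions of this kind are familiar from hazards \cite{hazard} and from games \cite{gz}; the hybrid machinery of \fdl\ turns the induction step into a formula. The result is delicate, since exactness relative to a global assumption is undecidable.

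A formula that is not exact may just be badly phrased. Section 3 asks whether \emph{some} formula, with fixpoints allowed, expresses its certain truth on finite consistent models. For nominal-free formulas we characterize when this happens and prove the question \TExp-complete. It is equivalent to asking whether a branching-time specification can be met without memory on every finite system on which it can be met at all. The linear-time counterpart, positionality of $\omega$-regular objectives, was decided by Kopczy\'nski for prefix-independent objectives on finite arenas \cite{kop} and by Casares and Ohlmann in general \cite{co}. We know of no earlier procedure for \pdl\ or the $\mu$-calculus.

Section 4 returns to the thorough semantics. Godefroid and Huth \cite{gh} call a formula \emph{self-minimizing} when evaluation agrees with it. Over partial Kripke structures, Antonik and Huth \cite{ah} placed the recognition of these formulas between \PSp\ and \textsc{ExpSpace} for Modal Logic, and between \Exp\ and \TExp\ for the $\mu$-calculus. The two gaps close at opposite ends: the first problem is \PSp-complete and the second is \TExp-complete, already for \pdl\ and for \ctl.

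In summary, on finite models one can decide whether four-valued evaluation loses information. For nominal-free formulas and consistent evidence, one can also decide whether a fixpoint formula repairs the loss, and compute it when it exists.

\section{Exactness: \fdl\ and the resolutions of a model}

The programs and formulas of \fdl\ are given by
\[\begin{array}{rl}
\alpha::= & a \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^* \mid \varphi?\\
\varphi::= & p \mid i \mid \bot \mid \neg\varphi \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \varphi\rightarrow\varphi \mid @_i\varphi\mid \langle\alpha\rangle\varphi \mid [\alpha]\varphi
\end{array}\]
where $a$ is an action, $p$ a propositional variable and $i$ a nominal. The negation $\neg$ is paraconsistent, and ${\sim}\varphi$ abbreviates $\varphi\rightarrow\bot$. We always work with a finite set of variables and actions.

\begin{definition}[Model]
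A model $\mM$ consists of a non-empty set of states, a state for each nominal, and a value in $\{\vt,\vf,\vb,\vn\}$ for each \emph{fact}. A fact is a pair $(p,w)$ or a triple $(a,w,w')$, where $w,w'$ are states. It is a \emph{gap} if its value is $\vn$, a \emph{glut} if its value is $\vb$, and \emph{settled} otherwise.

A model is \emph{consistent} if it has no gluts, \emph{complete} if it has no gaps, and \emph{classical} if it is both. A \emph{resolution} of $\mM$ is a classical model obtained by giving each gap and each glut the value $\vt$ or $\vf$.
\end{definition}

It is convenient to present the semantics by a translation into classical hybrid \pdl, in the manner of the two classical checks of \cite{bg}.

\begin{definition}[Satisfaction]\label{def:sat}
For each variable or action $x$, the classical structure $\widehat\mM$ has a symbol $x^+$, true of the $x$-facts with value $\vt$ or $\vb$, and a symbol $x^\circ$, true of those with value $\vt$ or $\vn$. The translations $(\cdot)^+$ and $(\cdot)^\circ$ send $x$ to $x^+$ and $x^\circ$ respectively, fix nominals, and commute with all constructors except that
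\[(\neg\varphi)^+={\sim}\varphi^\circ,\qquad (\neg\varphi)^\circ={\sim}\varphi^+.\]
We write $\mM,w\models\varphi$ if $\varphi^+$ holds at $w$ in $\widehat\mM$, and $\mM,w\mo\varphi$ if $\varphi^\circ$ does. The value $\val_\mM(\varphi,w)$ is $\vt$ if both hold, $\vb$ if only the first does, $\vn$ if only the second does, and $\vf$ otherwise.
\end{definition}

Thus $\mM,w\mo\varphi$ means $\mM,w\not\models\neg\varphi$. With this reading, the clauses above are those of \cite{costa}. On a classical model the two negations coincide and we recover hybrid \pdl.

Let $\otimes$ and $\oplus$ be meet and join in the knowledge order, where $\vn$ is least and $\vb$ is greatest. In particular $\vt\otimes\vf=\vn$ and $\vt\oplus\vf=\vb$.

\begin{definition}[Exactness]
The \emph{verdict} on $\varphi$ at a state $w$ of $\mM$ is
\[\llbracket\varphi\rrbracket_\mM(w)=\bigoplus_g\bigotimes_h \val_{\mM[g,h]}(\varphi,w),\]
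where $g$ ranges over the ways of settling the gluts, $h$ over the ways of settling the gaps, and $\mM[g,h]$ is the resulting resolution. The formula $\varphi$ is \emph{exact} on a class of models if its value equals its verdict at every state of every finite model in the class.
\end{definition}

So the verdict supports $\varphi$ when some choice among the conflicting testimonies makes $\varphi$ true whatever the missing facts are. On a consistent model this says that $\varphi$ is \emph{certain}, \emph{i.e.}, true in every resolution.

\begin{example}\label{ex:road}
Take a classical $a$-path through three states at which $p$ has values $\vt,\vn,\vf$. At the first state, $\langle a^*\rangle(p\wedge\langle a\rangle\neg p)$ has value $\vn$ and verdict $\vt$.

The formula $[a]p$ is not exact either. If the only transition from $w$ not valued $\vf$ is a gap leading to a state where $p$ is $\vf$, then the value at $w$ is $\vb$ and the verdict is $\vn$. In contrast, $\langle a^*\rangle p$ and $\neg\langle a\rangle\neg p$ are exact on all models.
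\end{example}

Write $\mM[e{\mapsto}z]$ for $\mM$ with the value of the fact $e$ changed to $z$.

\begin{lemma}[One fact at a time]\label{lem:one}
Let $\mathcal K$ be the class of consistent models, of complete models, or of all models. Then $\varphi$ is exact on $\mathcal K$ if and only if, for every finite $\mM\in\mathcal K$, state $w$ and fact $e$:
\begin{enumerate}
\item[$(\otimes)$] if $\mM$ is consistent and $e$ is a gap, then
\[\val_\mM(\varphi,w)=\val_{\mM[e\mapsto\vt]}(\varphi,w)\otimes\val_{\mM[e\mapsto\vf]}(\varphi,w);\]
\item[$(\oplus)$] if $e$ is a glut, then the same equation holds with $\oplus$ in place of $\otimes$.
\end{enumerate}
\end{lemma}

\begin{proof}
The verdict satisfies both conditions by definition, and $\mathcal K$ is closed under settling a fact. Hence the conditions are necessary. For sufficiency, use induction on the number of unsettled facts. On classical models value and verdict coincide. Otherwise apply $(\oplus)$ if there is a glut, and $(\otimes)$ if there is none. \qed
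\end{proof}

We use two known results. Classical \pdl\ with nominals and $@$ has the finite model property, and its validity problem is \Exp-complete \cite{pt,sv}. Basic Hybrid Logic has the finite model property, and its validity problem is \PSp-complete, the space being polynomial in the number of subformulas \cite{abm}. Neither lower bound needs nominals.

\begin{theorem}[Exactness]\label{thm:exact}
For each of the three classes in Lemma~\ref{lem:one}, deciding whether a formula of \fdl\ is exact on the finite models of the class is \Exp-complete. For formulas without iteration it is \PSp-complete.
\end{theorem}

\begin{proof}
Fix a variable or action $x$, and let fresh nominals $i,j$ locate an $x$-fact $e$. For $\{u,v\}=\{x^+,x^\circ\}$, consider the substitution
\[\begin{array}{ll}
u\ \mapsto\ ({\sim}i\wedge u)\vee(i\wedge v) & \text{if $x$ is a variable,}\\[0.5ex]
u\ \mapsto\ ({\sim}i?;u)\cup(u;{\sim}j?)\cup(i?;v;j?)\quad & \text{if $x$ is an action.}
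\end{array}\]
It overwrites $u$ by $v$ on $e$ and changes nothing else. Let $\sigma_1,\sigma_2$ be the two substitutions so obtained. If $e$ is settled, both describe $\mM$. Otherwise they describe $\mM[e{\mapsto}\vt]$ and $\mM[e{\mapsto}\vf]$, in some order. On consistent models, condition $(\otimes)$ for $e$ is therefore expressed by
\begin{equation}\label{eq:step}
\big(\varphi^+\leftrightarrow(\sigma_1\varphi^+\wedge\sigma_2\varphi^+)\big)\ \wedge\ \big(\varphi^\circ\leftrightarrow(\sigma_1\varphi^\circ\vee\sigma_2\varphi^\circ)\big).
\end{equation}
For $(\oplus)$, exchange the inner $\wedge$ and $\vee$ in (\ref{eq:step}), and add the premise that $e$ is a glut. This premise is $(@_i(x\wedge\neg x))^+$ for a variable and $(@_i(\langle x\rangle j\wedge\neg\langle x\rangle j))^+$ for an action.

A model is consistent exactly when $y^+\subseteq y^\circ$ for all variables and actions $y$. So a formula holds on the finite consistent models if and only if it holds on all finite structures after each $y^\circ$ is replaced by the union of $y^+$ and $y^\circ$. For complete models, replace each $y^+$ by that union.

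By Lemma~\ref{lem:one}, exactness is thus the validity of a classical formula of polynomial size. No iteration has been introduced. If $\varphi$ has none, the axioms for $;$, $\cup$ and $?$ give an equivalent formula of Hybrid Logic with polynomially many subformulas. Both upper bounds follow.

For the lower bounds, let $\chi$ be a classical formula, written without $\neg$, and consider $\chi\wedge(p\vee\neg p)$ with $p$ fresh. If $\chi$ is unsatisfiable, value and verdict are always $\vf$. Otherwise take a finite classical model with $\chi$ true at $w$, and make $(p,w)$ a gap or a glut, as the class permits. The verdict at $w$ is $\vt$ and the value is not. \qed
\end{proof}

Lemma~\ref{lem:one} needs a class that is closed under settling facts. Without that, the second-order nature of the verdict shows.

\begin{proposition}\label{prop:undec}
Given formulas $\chi$ and $\varphi$ of \fdl, it is undecidable whether $\varphi$ is exact on the consistent models that satisfy $\chi$ at every state.
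\end{proposition}

\begin{proof}
It is undecidable whether a finite set of tiles admits a doubly periodic tiling of the plane \cite{gk}. Use actions $a,b$ for the two directions. Let $\chi$ be the conjunction of ${\sim}p\wedge{\sim}\neg p$ with a $\neg$-free formula saying that the current state carries exactly one tile, has an $a$-successor and a $b$-successor, and matches all its successors. Let
\[\varphi=[(a\cup b)^*]\,([a;b]p\vee[b;a]\neg p).\]
In a model of $\chi$, the variable $p$ is a gap everywhere and $\varphi$ has value $\vn$. A resolution that makes $p$ true everywhere satisfies $\varphi$. Hence exactness fails if and only if $\varphi$ is certain at some state $w$ of a finite consistent model of $\chi$.

A periodic tiling gives such a model, namely a torus. Conversely, given such a model, choose functions $f,g$ that follow $a$- and $b$-transitions of value $\vt$. If $gf(v)\neq fg(v)$ for some $v$ that they reach from $w$, making $p$ false at $gf(v)$ and true at $fg(v)$ refutes $\varphi$. So $f$ and $g$ commute on these states. Choose $k\geq1$ with $f^{2k}=f^k$ and $g^{2k}=g^k$. The tiles at the states $f^{k+r}g^{k+s}(w)$, for $r,s\geq0$, have period $k$ in both directions. \qed
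\end{proof}

\section{Rewritability: certainty by a change of formula}

From now on formulas are nominal-free and models are consistent. The results have counterparts for complete models, since exchanging $\vb$ and $\vn$ preserves resolutions and exchanges $\models$ with $\mo$. As in \cite{lt}, a transition is a \emph{must}-transition if its value is $\vt$, and a \emph{may}-transition if its value is $\vt$ or $\vn$. A bisimulation between models is a bisimulation between the structures $\widehat\mM$.

Write $\Box_\alpha\varphi$ for $\neg\langle\alpha\rangle\neg\varphi$. The \emph{Kleene formulas} are those of the $\mu$-calculus built from $p$, $\neg p$, $\bot$, $\top$ and fixpoint variables with $\wedge$, $\vee$, $\langle a\rangle$, $\Box_a$, $\mu$ and $\nu$. They are interpreted by Definition~\ref{def:sat}, the translations commuting with fixpoints. Thus $\varphi^\circ$ reads $p,\neg p,\langle a\rangle,\Box_a$ as $p^\circ,{\sim}p^+,\langle a^\circ\rangle,[a^+]$. This is the usual three-valued $\mu$-calculus \cite{hjs}, and it is closed under $\neg$ by duality.

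We measure these formulas by the size of their Fischer--Ladner closure. A formula of \fdl\ without $\rightarrow$ and $[\alpha]$ unfolds into a Kleene formula of linear size, and we treat it as one. On classical models every formula of \fdl\ is equivalent to such a formula.

\begin{definition}[Implementation]
A \emph{refinement map} $\pi:\mN\to\mM$ is a function on states such that, for each state $u$ of $\mN$ and each action:
\begin{itemize}
\item a variable that is settled at $\pi(u)$ has the same value at $u$;
\item the may-transitions from $u$ are sent to may-transitions;
\item each must-transition from $\pi(u)$ is the image of a must-transition from $u$.
\end{itemize}
If $\mN$ is classical, $(\mN,u)$ is an \emph{implementation} of $(\mM,\pi(u))$. We write $\mM,w\mimp\varphi$ if some implementation of $(\mM,w)$ satisfies $\varphi$, and $\mM,w\mres\varphi$ if some resolution of $\mM$ satisfies $\varphi$ at $w$.
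\end{definition}

Refinement is usually defined by a relation. Taking its pairs as states gives a bisimilar implementation with a map, so nothing is lost. Refinement maps compose, and resolutions are implementations. Together with the soundness of three-valued evaluation \cite{hjs}, this gives, for Kleene formulas,
\begin{equation}\label{eq:chain}
\mM,w\mres\varphi\ \Longrightarrow\ \mM,w\mimp\varphi\ \Longrightarrow\ \mM,w\mo\varphi.
\end{equation}

\begin{definition}[Rewritable and memoryless formulas]
A formula $\varphi$ is \emph{rewritable} if there is a Kleene formula $\psi$ such that, on finite consistent models, $\mM,w\models\psi$ if and only if $\varphi$ is certain at $w$. It is \emph{memoryless} if, on finite consistent models, $\mM,w\mimp\varphi$ implies $\mM,w\mres\varphi$.
\end{definition}

Both notions depend only on the classical meaning of $\varphi$. To explain the second name, view the gaps as choices left to a controller. An implementation may let a choice depend on the history, whereas a resolution makes it once and for all.

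\begin{example}
The first formula of Example~\ref{ex:road} is rewritten by $\psi=\langle a^*\rangle(p\wedge\langle a^*\rangle\neg p)$. Indeed, if $\psi$ holds then $p$ changes from true to false along a must-path. If it does not, delete the transition gaps and make $p$ true exactly at the states reachable from a reachable $p$-state; in the part reachable from $w$ this is a resolution with no such change.

The formula $\Box_a p\vee\Box_a\neg p$ is not rewritable. It is certain at a state with one successor at which $p$ is a gap, but not at a bisimilar state with two such successors.
\end{example}

By an \emph{automaton} we mean an alternating parity automaton on pointed Kripke structures. Automata and $\mu$-formulas translate into one another using the same literals and modalities. Boolean operations on automata have linear cost, and acceptance games are positionally determined. Non-emptiness is decidable in exponential time, and a non-empty automaton accepts a finite structure \cite{ej,wilke}.

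The next lemma is the semantic minimization of Godefroid and Huth \cite{gh}. We include a proof because we need the size bound.

\begin{lemma}\label{lem:min}
From $\varphi$ one can compute in exponential time an automaton $\aut_\varphi$ that accepts $(\widehat\mM,w)$ if and only if $\mM,w\mimp\varphi$. It is equivalent to $\psi^\circ$ for a computable Kleene formula $\psi$. If $\mM$ is finite and $\mM,w\mimp\varphi$, then some finite implementation satisfies $\varphi$.
\end{lemma}

\begin{proof}
Every $\mu$-formula is equivalent to a disjunctive automaton \cite{jw}, computable in exponential time \cite{kmv}. To accommodate several actions, we let it read the last action taken as part of the valuation. It consists of a finite set $Q$ with priorities and an initial state, and a family $\Delta(s,a,\tau)$ of subsets of $Q$ for each $s\in Q$, action $a$ and classical valuation $\tau$.

At a position $(s,a,w)$ of its acceptance game, Verifier picks $B\in\Delta(s,a,\tau)$, where $\tau$ is the valuation at $w$. Refuter then either picks $s'\in B$, which she answers with a transition $(a',w,w')$, or picks such a transition, which she answers with some $s'\in B$. Play continues from $(s',a',w')$.

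On a consistent model, modify the game as follows. Verifier may use any $\tau$ that agrees with the settled values at $w$. She may answer with may-transitions, while Refuter has to pick must-transitions. This is the acceptance game of an automaton $\aut_\varphi$ of exponential size that uses only $p^\circ$, ${\sim}p^+$, $\langle a^\circ\rangle$ and $[a^+]$. Hence $\aut_\varphi$ is equivalent to some $\psi^\circ$.

If an implementation satisfies $\varphi$, Verifier wins by copying her strategy along the refinement map. Conversely, fix a positional strategy that wins the modified game from all her winning positions. Let $\mN$ have these positions as states. Give each the valuation $\tau$ that she chooses there, and an $a'$-transition to each position $(s',a',w')$ that can follow in one round. The projection to $\mM$ is a refinement map, and the same choices win the original game on $\mN$. If $\mM$ is finite, so is $\mN$. \qed
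\end{proof}

\begin{theorem}[Characterization]\label{thm:char}
For a nominal-free formula $\varphi$ of \fdl\ or of the $\mu$-calculus, the following are equivalent:
\begin{enumerate}
\item[$\mathrm{(i)}$] $\neg\varphi$ is rewritable;
\item[$\mathrm{(ii)}$] $\mres\varphi$ is invariant under bisimulations between finite consistent models;
\item[$\mathrm{(iii)}$] $\varphi$ is memoryless;
\item[$\mathrm{(iv)}$] whenever $\mM$ is finite and consistent, $e$ is a gap and $\mM,w\mimp\varphi$, we have $\mM[e{\mapsto}\vt],w\mimp\varphi$ or $\mM[e{\mapsto}\vf],w\mimp\varphi$.
\end{enumerate}
When they hold, a rewriting of $\neg\varphi$ can be computed.
\end{theorem}

\begin{proof}
Note that $\neg\varphi$ is certain exactly when $\mres\varphi$ fails. Since formulas are invariant under bisimulation, (i) implies (ii). If (iii) holds, then $\neg\psi$ is a rewriting, with $\psi$ as in Lemma~\ref{lem:min}; this gives (i).

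Assume (ii), and let $\mM$ be finite with $\mM,w\mimp\varphi$. Take a finite implementation $(\mN,u_0)$ satisfying $\varphi$, with map $\pi$. Form $\mM'$ by adding the states of $\mN$ to $\mM$ as follows.
\begin{itemize}
\item A state $u$ of $\mN$ gets the values that the variables have at $\pi(u)$.
\item A transition of $\mN$ gets the value of its image.
\item For each gap $(a,\pi(u),w')$ of $\mM$, the fact $(a,u,w')$ is a gap.
\end{itemize}
All other new facts have value $\vf$. Then $\pi$, extended by the identity on $\mM$, is a bisimulation from $\mM'$ to $\mM$. Settling the gaps of the third item as $\vf$, and the other new gaps as in $\mN$, shows that $\mM',u_0\mres\varphi$. By (ii), $\mM,w\mres\varphi$, which proves (iii).

Finally, (iii) implies (iv) because a resolution settles $e$ in one of the two ways. Given (iv), settle the gaps one at a time, preserving $\mimp\varphi$. The result is a classical model, and it satisfies $\varphi$ because all its implementations are bisimilar to it. \qed
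\end{proof}

By (ii), the choice of target language is not restrictive: if Kleene formulas do not express the certainty of a formula, no bisimulation-invariant language does. If they do, certainty of that formula can be checked in time polynomial in the model.

Condition (iv) is a statement of the hybrid $\mu$-calculus \cite{sv}. We need its complexity on finite models and in terms of automata, and give the short argument.

\begin{lemma}\label{lem:nominals}
Given an automaton $\aut$ with variables $i$ and $j$, one can decide in exponential time whether it accepts a finite pointed structure in which each of $i,j$ holds at exactly one state.
\end{lemma}

\begin{proof}
Give the point a third name, and try each way in which the three names may coincide. This fixes a set $X$ of named states, each identified with its set of names.

A \emph{summary} is a directed multigraph whose vertices are pairs $(x,s)$, with $x\in X$ and $s$ a state of $\aut$, and include the initial position. Its edges carry priorities, and the greatest priority on every cycle must be even. For a vertex $(x,s)$, let $\aut_{x,s}$ run $\aut$ from $s$ while remembering the greatest priority $r$ seen. It halts when it follows a transition into a state with a non-empty set $y$ of names. If $\aut$ is then in state $s'$, it accepts exactly when the summary has an edge of priority $r$ from $(x,s)$ to $(y,s')$.

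Call the summary \emph{realizable} if, for each $x\in X$, the automata $\aut_{x,s}$ accept a common pointed structure whose point has exactly the names $x$. Here names are ordinary variables. There are exponentially many summaries, and each is tested in exponential time. It remains to see that a realizable summary exists if and only if $\aut$ accepts a structure as required.

Given such a structure, fix a positional winning strategy. Take as vertices the positions at named states that its plays reach. Take as edges the segments of play from a vertex to the next entry into a named state, labelled with their greatest priority. A cycle can be repeated to form a play, so its greatest priority is even. The structure itself witnesses realizability.

Conversely, take a finite witness for each $x\in X$, and replace its point by a fresh copy without incoming transitions. In their disjoint union, redirect each transition into a state with names $y\neq\emptyset$ to the point for $y$. (If $y\notin X$, use any point, since no winning strategy allows this move.) Delete the named states other than the points. Verifier now follows her strategies for the $\aut_{x,s}$ in turn. A play either has a last segment, which she wins, or traces an infinite path in the summary, whose greatest recurring priority is even. \qed
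\end{proof}

\subsection*{Tree tilings}

Our two \TExp\ lower bounds start from the same problem. In both, the gaps serve to point at a defect in a purported computation, an idea known from conservative extensions \cite{glw}. The difficulty here is that any of the facts may be gaps and any may be settled already, including part of the pointer.

An \emph{instance} consists of a finite set $\Theta$ of tiles, a tile $\theta_0$, relations $H\subseteq\Theta^3$ and $C\subseteq\Theta^2$, and a number $m\geq1$ in unary. A \emph{solution} is a map $\lambda:\{L,R\}^*\to\Theta$ such that $\lambda(\varepsilon)=\theta_0$, $(\lambda(u),\lambda(uL),\lambda(uR))\in H$ for all $u$, and $(\lambda(u),\lambda(uv))\in C$ whenever $|v|=2^m$.

\begin{lemma}\label{lem:tiling}
Deciding whether an instance has a solution is \TExp-hard.
\end{lemma}

\begin{proof}
We use the standard encoding of an alternating Turing machine with space $2^m$ \cite{cks}. Assume that it always halts and has two moves in each configuration, halting configurations being repeated for ever. It accepts exactly when it has an infinite computation tree with no rejecting configuration.

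Each branch spells out a sequence of configurations, or rows. A tile records a cell and its two neighbours, with head and end markers. It also records three items that are constant along a row: the control state, which must not be rejecting; the move that produced the row; and whether the row is the first, the second or a later one.

The relation $H$ checks that consecutive tiles of a row agree, and that the first row is the initial configuration padded with blanks. Within a row it gives both children the same tile. At the end of a row it starts two new rows, with different moves if the control state is universal and equal moves otherwise.

The relation $C$ checks that the cell of the later tile results from the three cells of the earlier one, by the move recorded in the later one. It also checks that one tile begins a row exactly when the other does, and that $\theta_0$, which begins the first row, is paired with the beginning of the second. The second row begins only once on each branch, so all rows have length $2^m$. Hence a solution exists if and only if the machine accepts. \qed
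\end{proof}

Fix an instance and a set of actions $K\supseteq\{L,R,S\}$, where $S$ will start a new tiling, and put $D=L\cup R$. The \emph{structural} variables are the tiles and the variables $d_k^z$, for $k<m$ and $z\in\{0,1\}$, which say that digit $k$ of the \emph{address} of a state is $z$. Given formulas $x_k^z$, which say that digit $k$ of the pointer is $z$, define:
\begin{align*}
\esc={}&\bigvee_{\kappa\in K}\Box_\kappa\bot\ \vee\bigvee_{\theta\neq\theta'}(\theta\wedge\theta')\ \vee\ \bigvee_k(d_k^0\wedge d_k^1),\\
\wf={}&\Big(\bigvee_{(\theta,\theta',\theta'')\in H}(\theta\wedge\Box_L\theta'\wedge\Box_R\theta'')\Big)\wedge\Box_S\Big(\theta_0\wedge\bigwedge_k d_k^0\Big)\\
&\wedge\bigwedge_k\bigvee_z\Big(d_k^z\wedge\Big(\big(\Box_D d_k^{1-z}\wedge\bigwedge_{l<k}d_l^1\big)\vee\big(\Box_D d_k^z\wedge\bigvee_{l<k}d_l^0\big)\Big)\Big),\\
\here={}&\bigwedge_k\bigvee_z(d_k^z\wedge x_k^z),\qquad\quad \off=\bigvee_k\bigvee_z(d_k^z\wedge x_k^{1-z}),\\
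\err={}&\bigvee_{(\theta,\theta')\notin C}\big(\theta\wedge\here\wedge\langle D;(\off?;D)^*\rangle(\theta'\wedge\here)\big).
\end{align*}
Observe that the structural variables occur only positively.

A classical model is \emph{tiled} if $\wf$ holds and $\esc$ fails at every state. Each state then has exactly one tile, exactly one address, and a successor for every action in $K$. A $D$-step adds $1$ to the address modulo $2^m$. A \emph{defect} is a $D$-path of length $2^m$ whose first and last tiles are not related by $C$.

\begin{lemma}\label{lem:tiled}
\begin{enumerate}
\item[$\mathrm{(a)}$] If the instance has no solution, a defect can be reached from every state of a tiled model.
\item[$\mathrm{(b)}$] If it has a solution, there is a finite, strongly connected tiled model over $\{L,R,S\}$ without defects, in which each state has one successor for each action.
\item[$\mathrm{(c)}$] Let $u$ be a state of a tiled model and $c$ an address. Suppose that, at all states $D^*$-reachable from $u$, the formula $x_k^z$ holds exactly when $z=c_k$. Then $\err$ holds at $u$ if and only if $u$ has address $c$ and begins a defect.
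\end{enumerate}
\end{lemma}

\begin{proof}
(a) Move to an $S$-successor and choose $L$- and $R$-successors recursively. The resulting labelling starts with $\theta_0$ and respects $H$, so it violates $C$.

(b) Identify two nodes of a solution if they have the same depth modulo $2^m$ and the same sequence of last $2^m$ tiles, this sequence being shorter near the root. Let each class take its $L$- and $R$-successors from one representative; this preserves $H$ and $C$. Keep the classes reachable from the root, and send all $S$-transitions to the root.

(c) On these states $\here$ holds exactly at address $c$, and $\off$ exactly at the other addresses. So the paths described by $\err$ start at address $c$ and have length $2^m$. \qed
\end{proof}

\begin{theorem}[Rewritability]\label{thm:rewrite}
For nominal-free formulas of \fdl\ or of the $\mu$-calculus, rewritability and memorylessness over finite consistent models are \TExp-complete.
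\end{theorem}

\begin{proof}
By Theorem~\ref{thm:char} it suffices to consider memorylessness.

For the upper bound we check condition (iv). For each variable or action, take $\sigma_1,\sigma_2$ as in Theorem~\ref{thm:exact}, and intersect $\aut_\varphi$ with the complements of $\sigma_1\aut_\varphi$ and $\sigma_2\aut_\varphi$. Impose consistency by the substitution used there. Substitutions enlarge an automaton only linearly. Condition (iv) fails exactly when one of these automata accepts a finite structure in which $i$ and $j$ are nominals. Lemmas~\ref{lem:min} and~\ref{lem:nominals} give doubly exponential time.

For the lower bound, fix an instance and take $K=\{L,R,S\}$. Write $\EF$ for $\langle(L\cup R\cup S)^*\rangle$ and $\AG$ for $\neg\EF\neg$. Let $x_k^1=q_k$ and $x_k^0=\neg q_k$, with new variables $q_k$, and put $\varphi=\varphi_1\vee\varphi_2\vee\varphi_3$, where
\begin{align*}
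\varphi_1&=\EF\esc,\\
\varphi_2&=\EF\Big(\AG\EF\err\wedge\bigwedge_k(\AG q_k\vee\AG\neg q_k)\Big),\\
\varphi_3&=\Box_L\AG\Big(\wf\wedge\bigwedge_k q_k\Big)\wedge\Box_R\AG\Big(\wf\wedge\bigwedge_k\neg q_k\Big).
\end{align*}
We show that $\varphi$ is memoryless if and only if the instance has no solution.

Suppose that there is a solution. Take the model of Lemma~\ref{lem:tiled}(b), with all $q_k$ gaps everywhere. Its unravelling can be settled so as to satisfy $\varphi_3$. No resolution satisfies $\varphi_1$. By strong connectedness none satisfies $\varphi_3$, and one satisfying $\varphi_2$ would make the $q_k$ constant and so contain a defect, by Lemma~\ref{lem:tiled}(c). Thus $\varphi$ is not memoryless.

Suppose now that there is no solution. Let $\mM$ be finite, and let $(\mN,u_0)$ be an implementation of $(\mM,w)$ that satisfies $\varphi$, with map $\pi$. By positivity we may settle all structural gaps of $\mM$ as $\vt$ and change $\mN$ accordingly. Then $\pi$ preserves the structural variables. In each of three cases we describe a resolution satisfying $\varphi$; gaps not mentioned are settled arbitrarily.

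\begin{itemize}
\item \emph{Some state may-reachable from $w$ satisfies $\esc$ when only must-transitions are counted.} Keep the transitions of a shortest may-path to it, and settle the other transition gaps as $\vf$. No transition of the path leaves its last state, so $\varphi_1$ holds. This case applies whenever $u_0$ satisfies $\varphi_1$.

\smallskip
\item \emph{The state $u_0$ satisfies $\varphi_2$.} Let $u$ witness the outer $\EF$, and let $c$ be the constant value of the $q_k$ from $u$ onwards. Let $Z$ be the image under $\pi$ of the states reachable from $u$. This set is closed under must-transitions. Settle the $q_k$ as $c$ on $Z$, the transition gaps that leave $Z$ as $\vf$, and all other transition gaps as $\vt$. Now $Z$ is reachable from $w$ and cannot be left. From $u$ onwards $\pi$ preserves transitions and all variables, and therefore preserves $\EF\err$. Hence $\varphi_2$ holds.

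\smallskip
\item \emph{The state $u_0$ satisfies $\varphi_3$ and the first case does not apply.} Settle all transition gaps as $\vf$. Let $Z_1$ and $Z_0$ be the sets of states reached from $w$ by paths beginning with $L$ and $R$ respectively. These paths lift to $\mN$. So each state of $Z_z$ satisfies $\wf$, whose only modalities are boxes, and allows all $q_k$ to be settled as $z$. If $Z_0$ and $Z_1$ are disjoint, doing so makes $\varphi_3$ true.

Otherwise $Z_0\cap Z_1$ is finite, non-empty and closed under transitions. It therefore contains a strongly connected set $B$ that is closed under transitions. This set is tiled, and all $q_k$ are gaps on it. By Lemma~\ref{lem:tiled}(a) it contains a defect, beginning at some address $c$. Settle the $q_k$ as $c$ on $B$. By Lemma~\ref{lem:tiled}(c), $\err$ holds somewhere in $B$, and so $\varphi_2$ holds. \qed
\end{itemize}
\end{proof}

\section{Self-minimization: exactness when states may be split}

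We turn to the converse of the second implication in (\ref{eq:chain}). A \emph{partial Kripke structure} is a consistent model in which all transitions are settled.

\begin{definition}[Self-minimization]
A Kleene formula $\varphi$ is \emph{self-minimizing} over a class of models if, on that class, $\mM,w\mo\varphi$ implies $\mM,w\mimp\varphi$.
\end{definition}

This is the optimistic notion of \cite{gh,ah}; the pessimistic one is obtained by passing to $\neg\varphi$. We consider the class of partial Kripke structures and the class of all consistent models. By Lemma~\ref{lem:min}, counterexamples are recognized by an automaton of exponential size. So the problem is in \TExp, as in \cite{ah}, and restricting it to finite models makes no difference.

The argument of Section 2 no longer applies. The formula $\langle a\rangle p\wedge\langle a\rangle\neg p$ is self-minimizing, but a single gap may have to be duplicated before it is settled. In general all its ancestors are duplicated as well, together with their other gaps, so the number of gaps grows. For modal formulas the process still terminates, as in the hydra game \cite{kp}.

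A \emph{tree} is a consistent model whose may-transitions form a tree, with one action on each edge. Formulas are evaluated at its root.

\begin{definition}[Variants]
Let $e$ be a gap of a finite tree $\mT$, either a variable at a node $v$ or a transition from $v$. The subtree at $v$ has two \emph{$e$-variants}, obtained by settling $e$ and discarding what becomes unreachable. Let $v'$ be a proper ancestor of $v$, and $v''$ its child in the direction of $v$. An $e$-variant of the subtree at $v'$ is obtained by replacing the subtree at $v''$ with a non-empty set of its $e$-variants, each attached with the action and the value of the original edge.
\end{definition}

A finite tree has finitely many $e$-variants. Each is a finite tree with an evident refinement map to $\mT$.

\begin{lemma}\label{lem:hydra}
Let $\varphi$ be a Kleene formula without fixpoints, of modal depth $\delta$. Over either class, $\varphi$ fails to be self-minimizing if and only if the class contains a finite tree $\mT$ with a gap $e$ such that $\mT\mo\varphi$ and $\mT'\not\mo\varphi$ for every $e$-variant $\mT'$. Such a tree can be chosen of depth at most $\delta$.
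\end{lemma}

\begin{proof}
Suppose that $\mT$ and $e$ are given, and let $\pi:\mN\to\mT$ be an implementation, unravelled into a tree. We claim that if $\pi(u)$ lies on the path from the root to $v$, then the subtree at $u$ implements an $e$-variant of the subtree at $\pi(u)$. We argue upwards from $v$. A variable is settled as it is at $u$. A transition is settled as $\vt$ if some transition from $u$ maps to it, and as $\vf$ otherwise. At a proper ancestor, take the variants implemented by the children of $u$ that map to the next node of the path. If there are no such children, the edge is a gap and any single variant will do.

Thus $\mN$ implements an $e$-variant of $\mT$, and by (\ref{eq:chain}) it does not satisfy $\varphi$. So $\varphi$ is not self-minimizing.

Conversely, both $\mo\varphi$ and $\mimp\varphi$ depend only on the unravelling up to depth $\delta$, since an implementation can be cut off there, or continued by resolutions. After duplicate subtrees are removed, a counterexample thus becomes a finite tree of depth at most $\delta$. Give each finite tree an ordinal rank
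\[\rho(\mT)=g\mathbin{\#}\omega^{\rho(\mT_1)+\epsilon_1}\mathbin{\#}\cdots\mathbin{\#}\omega^{\rho(\mT_r)+\epsilon_r}.\]
Here $\#$ is the natural sum, $g$ is the number of variables that are gaps at the root, and $\mT_1,\dots,\mT_r$ are the immediate subtrees. The number $\epsilon_k$ is $1$ if the edge to $\mT_k$ is a gap, and $0$ otherwise.

Every variant has smaller rank than the original. At $v$, either $g$ decreases or one term is lowered or removed. At a proper ancestor, one power of $\omega$ is replaced by finitely many smaller ones.

Take a counterexample $\mT$ of least rank among the finite trees of the class with depth at most $\delta$. It is not classical, so it has a gap $e$. Its $e$-variants are such trees too. None has an implementation satisfying $\varphi$, as that would also implement $\mT$. By minimality, $\mT'\not\mo\varphi$ for each of them. \qed
\end{proof}

\begin{theorem}[Without iteration]\label{thm:modal}
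For Kleene formulas without fixpoints, self-minimization is \PSp-complete, both over partial Kripke structures and over all consistent models.
\end{theorem}

\begin{proof}
For hardness, which is known \cite{ah}, note that with $p$ fresh, $\chi\vee(p\wedge\neg p)$ is self-minimizing exactly when $\chi$ is classically valid.

For the upper bound we search for $\mT$ and $e$ as in Lemma~\ref{lem:hydra}. In this proof truth means $\mo$. Guess the path $v_0,\dots,v_\ell=v$, with $\ell\leq\delta$, together with its actions, the values of its edges and variables, and the gap $e$. For each $k$, guess the set $\Sigma_k$ of subformulas $\langle a\rangle\psi$ and $\Box_a\psi$ that are true at $v_k$ once the next edge of the path is deleted. If $e$ is a transition, count it as the next edge at $v_\ell$, and also guess the subformulas true at its target.

That each guessed set is realized by a finite tree of the class is a modal satisfiability question, which we check in polynomial space. Any realizations can be attached to the path. The guessed data determine whether $\mT\mo\varphi$.

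It remains to compute $\mathrm{Var}(k,\Gamma)$, the statement that some $e$-variant of the subtree at $v_k$ makes a set $\Gamma$ of subformulas true. For $k=\ell$ we inspect the two variants. For $k<\ell$, let $a$ be the action of the next edge. Go through the sets $\Delta$ of modal subformulas whose truth, with the literals true at $v_k$, makes $\Gamma$ true. Put $B=\{\psi\mid\Box_a\psi\in\Delta\}$ if the edge has value $\vt$, and $B=\emptyset$ if it is a gap. Then $\mathrm{Var}(k,\Gamma)$ holds if and only if, for some such $\Delta$:
\begin{itemize}
\item $\mathrm{Var}(k+1,B)$ holds; and
\item each member of $\Delta\setminus\Sigma_k$ has the form $\langle a\rangle\psi$, and $\mathrm{Var}(k+1,B\cup\{\psi\})$ holds for it.
\end{itemize}
Indeed, at least one variant must be attached, all attached variants must satisfy $B$, and each outstanding diamond can be given a variant of its own.

The recursion has depth at most $\delta+1$ and uses polynomial space at each level. We accept if $\mT\mo\varphi$ and $\mathrm{Var}(0,\{\varphi\})$ fails. Savitch's theorem removes the guessing. \qed
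\end{proof}

Iteration changes the picture, because it makes a choice indivisible. Suppose that a digit is stored as either $\AG q$ or $\AG\neg q$. If both values are still possible, then $q$ is a gap in a whole subtree, and that subtree has room for an entire pointer.

\begin{theorem}[With iteration]\label{thm:fix}
Over partial Kripke structures, self-minimization is \TExp-complete for the Kleene formulas of \fdl, of \ctl\ and of the $\mu$-calculus, already with one action. The same holds for the question whether both $\varphi$ and $\neg\varphi$ are self-minimizing.
\end{theorem}

\begin{proof}
Only hardness remains. Fix an instance and take $K=\{L,R,S,P_0,\dots,P_{m-1}\}$. We simulate these actions with a single action $a$, using new structural variables $y_\kappa^1$ and $y_\kappa^0$ to say that a state is, or is not, of \emph{kind} $\kappa$. In diamonds, read $\kappa$ as $a;y_\kappa^1?$. For boxes, put
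\[\Box_\kappa\psi=\Box_a(y_\kappa^0\vee\psi),\qquad \Box_D\psi=\Box_L\psi\wedge\Box_R\psi,\qquad \Box_D^*\psi=\Box_{(a;\neg(y_L^0\wedge y_R^0)?)^*}\psi.\]
Add to $\esc$ the disjuncts $y_\kappa^0\wedge y_\kappa^1$, and $y_\kappa^1\wedge y_{\kappa'}^1$ for $\kappa\neq\kappa'$. Add to $\wf$ the conjuncts $y_\kappa^0\vee y_\kappa^1$. The structural variables still occur only positively. In a tiled model each state has at most one kind, and the modalities for $\kappa$ range over the successors of kind $\kappa$. So Lemma~\ref{lem:tiled} applies.

Write $\EF$ for $\langle a^*\rangle$ and $\AG$ for $\neg\EF\neg$. With one new variable $q$, let $q^1=q$ and $q^0=\neg q$, and put
\[x_k^z=\Box_D^*\Box_{P_k}\AG q^z,\qquad \varphi=\EF\esc\vee\Big(\AG\wf\wedge\EF\big(\AG(q\wedge\neg q)\vee\err\big)\Big).\]
The iterations in $\Box_D^*$ and $\err$ are until-operators, so $\varphi$ can be written in \ctl\ with the same four-valued meaning and polynomial size. We show that $\varphi$ is self-minimizing if and only if the instance has no solution.

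Suppose that there is a solution, and take the model of Lemma~\ref{lem:tiled}(b). Let $\mM$ have the states $(v,\kappa)$, of kind $\kappa$ and with the tile and address of $v$. The successors of $(v,\kappa)$ are $(v_L,L)$, $(v_R,R)$ and $(v_S,\kappa')$ for $\kappa'\notin\{L,R\}$, where $v_L,v_R,v_S$ are the successors of $v$. Let $q$ be a gap everywhere. Then $\mM,w\mo\varphi$ for every $w$, because of $\AG(q\wedge\neg q)$.

Every implementation is tiled and has no defects, so it can satisfy $\varphi$ only if $\err$ holds at some state $u$. Let $c$ be the address of $u$. By $\here$, each $x_k^{c_k}$ holds at $u$. This formula is inherited along $D$-steps, and it excludes $x_k^{1-c_k}$ because every state has a successor of kind $P_k$. Lemma~\ref{lem:tiled}(c) now yields a defect, a contradiction. Hence $\varphi$ is not self-minimizing.

Suppose now that there is no solution and that $\mM,w\mo\varphi$. By invariance under bisimulation we may take $\mM$ to be a tree with root $w$. Settle the structural gaps as $\vt$, which does not affect $\varphi^\circ$. If $\EF\esc$ holds, every resolution satisfies $\varphi$. Otherwise every resolution is tiled. Let $Q_z=\{v\mid\mM,v\mo\AG q^z\}$. This set is closed under successors, and $q$ can be settled as $z$ on it.

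\begin{itemize}
\item \emph{$Q_0$ and $Q_1$ are disjoint.} Then $(\AG(q\wedge\neg q))^\circ$ holds nowhere, so $\mM,u\mo\err$ for some $u$. Settle $q$ as $z$ on $Q_z$, and arbitrarily elsewhere. Now $\AG q^z$ is true on $Q_z$. These two formulas occur positively in $\err$ and contain all its occurrences of $q$. Hence $\err$ is true at $u$.

\smallskip
\item \emph{$Q_0$ and $Q_1$ meet.} Then $q$ is a gap throughout some subtree. By Lemma~\ref{lem:tiled}(a) this subtree contains a defect, beginning at a node $u$ with address $c$. For each $k$ and each node reached from $u$ by $D^*;P_k$, settle $q$ as $c_k$ on the whole subtree at that node. These subtrees are pairwise disjoint, since a node has at most one kind. By Lemma~\ref{lem:tiled}(c), $\err$ is true at $u$.
\end{itemize}
In both cases $\mM,w\mimp\varphi$, as required.

For the last assertion, we show that $\neg\varphi$ is self-minimizing for every instance. Let $\mM,w\mo\neg\varphi$, that is, $\mM,w\not\models\varphi$. Settle the structural gaps as $\vf$, which does not affect $\varphi^+$. Let $\mN$ have two copies $(v,0)$ and $(v,1)$ of each state $v$, with all four copies of each transition, and settle a gap of $q$ at $v$ as $z$ in $(v,z)$. This is an implementation. In $x_k^z$ the variable $q$ is inspected only after a box step, which reaches both copies. So $x_k^z$ is true at a copy of $v$ exactly when $\mM,v\models x_k^z$. Since $\AG(q\wedge\neg q)$ is satisfied nowhere in either model, $\varphi$ is false at $(w,0)$. \qed
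\end{proof}

\section{Conclusion}

This paper compared three ways of reasoning with doubtful evidence: evaluating a formula directly, settling the facts of the given model, and settling them after states have been split. For each pair, agreement was shown to be decidable in the settings considered.

Section 2 showed that exactness in \fdl, on finite models, is no harder than validity, because nominals describe the settling of a single fact. Section 3 applied the same step to the semantic minimization of a nominal-free formula. This decides whether its certain truth on finite consistent models has a fixpoint rewriting, and whether a branching-time specification needs memory on finite systems. Section 4 determined the complexity of self-minimization over partial Kripke structures. With iteration, that problem is provably harder than exactness, although only exactness involves a second-order semantics.

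Several questions are not settled here. The inductions in Sections 2 and 3 use finiteness, and we do not know whether exactness and memorylessness lift to infinite models, as positionality does for $\omega$-regular objectives \cite{co}. Theorem~\ref{thm:rewrite} does not cover formulas with nominals, and its rewritings use fixpoints that need not be available in \fdl. Finally, the lower bound of Theorem~\ref{thm:fix} uses settled transitions. Over all consistent models, our arguments place self-minimization with iteration only between \Exp\ and \TExp.

\end{document}
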